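# When does composite conditional gradient need smoothing?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the fully corrective composite conditional gradient algorithm for learning problems with a nonsmooth risk and an atomic norm penalty. Its known guarantees diverge like $1/\gamma$ as the smoothing parameter $\gamma$ goes to zero. We ask whether the number of iterations really diverges, and show that the answer depends only on the atoms.

The number of iterations is bounded, independently of $\gamma$ and of the dimension, if and only if the spherical caps of the atoms have uniformly bounded packing numbers. For the $\ell_1$-norm with weight $\lambda$ and a $G$-Lipschitz risk, the unsmoothed algorithm terminates after exactly $2^{\lceil G^2/\lambda^2\rceil-1}-1$ iterations in the worst case. When the condition on caps fails, the worst case is of order $1/\gamma$ for every positive oracle tolerance. For the nuclear norm, this holds even with an exact oracle.

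**Key-words:** conditional gradient, smoothing, atomic norms, cutting planes, set-pair inequality

## 1 Introduction

Conditional gradient algorithms build a solution one atom at a time, using a linear minimization oracle; see [BCC+22] for a survey. The composite version [HJN13] minimizes a smooth risk plus an atomic norm. Pierucci, Harchaoui and Malick [PHM14] extended it to nonsmooth losses by the smoothing technique of [Nes05]. Their algorithm, SCCG, re-optimizes the weights of all collected atoms at each iteration. It reaches accuracy $\gamma+\epsilon$ in $O(1/(\gamma\epsilon))$ iterations, hence accuracy $\epsilon$ in $O(1/\epsilon^2)$.

Other methods for nonsmooth problems have the same complexity [ASS14, YFLC18, TJNO20], which is optimal over general domains [Lan13]. Faster rates for fully corrective methods assume smoothness together with strong convexity or nondegeneracy [LJJ15, BCFW24]. These results leave open what happens when the accuracy is fixed and $\gamma\to0$.

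The algorithm still makes sense at $\gamma=0$. It is then column generation, the dual form of Kelley's cutting-plane method [Kel60, Bac13]. Kelley's method can need a number of iterations exponential in the dimension [Nes04], and its boosting version a number linear in the sample size [WGR07]. So smoothing is needed for *some* atoms.

We determine here for which atoms it is needed. For a class containing the Lasso, the group Lasso with bounded groups and Gaussian kernel dictionaries, we prove a bound that involves neither $\gamma$ nor the number of variables or examples. To our knowledge, no such bound was known for the unsmoothed algorithm. For the Lasso we find the exact worst case. We then prove that no such bound exists for any family of atoms outside this class.

## 2 Composite conditional gradient with and without smoothing

In this section, we state the algorithm in a form that allows $\gamma=0$, and we give the two properties behind our upper bounds.

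**Learning with atomic norms** Let $\mathcal A=-\mathcal A$ be a compact set of unit vectors spanning a Euclidean space with norm $|\cdot|$. The atomic norm $\|\cdot\|_{\mathcal A}$ has unit ball $\operatorname{conv}\mathcal A$, and its dual is $\|y\|_{\mathcal A}^*=\max_{a\in\mathcal A}\langle y,a\rangle$. We consider

$$\min_W\ g(W):=\lambda\|W\|_{\mathcal A}+R(W),\tag{1}$$

where $R\ge0$ is convex, $G$-Lipschitz for $|\cdot|$, and satisfies $R(0)\le R_0$. We set $\kappa=G/\lambda$. We assume $\kappa>1$, since otherwise $W=0$ is optimal.

**Surrogates** A *surrogate of error $\gamma\ge0$* is a convex function $F$ with $R-\gamma\le F\le R$. This covers $R$ itself and, after normalization, the ball-conjugates of [PHM14]. Our reference surrogate is the Moreau envelope

$$R^\gamma(W)=\min_V\ R(V)+\frac{G^2}{4\gamma}|W-V|^2,\qquad R^0=R.$$

For $\gamma>0$, its gradient is Lipschitz with constant $L=G^2/(2\gamma)$.

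**The algorithm** Given atoms $a_1,\dots,a_t$, the corrective step and its dual are

$$v_t=\min_{\theta\ge0}\ \lambda\sum_{j\le t}\theta_j+F\Big(\sum_{j\le t}\theta_ja_j\Big)=\max_{y\in K_t}d(y),\tag{2}$$

where $d(y)=\inf_W F(W)+\langle y,W\rangle$ and $K_t=\{y:\langle y,a_j\rangle\le\lambda\text{ for }j\le t\}$. By Theorem B.1, $\theta\ge0$ and $y$ are both optimal if and only if

$$-y\in\partial F\Big(\sum_j\theta_ja_j\Big),\qquad y\in K_t,\qquad \langle y,a_j\rangle=\lambda\ \text{ whenever }\theta_j>0.\tag{3}$$

> **Algorithm 1** Composite conditional gradient
>
> **Inputs:** $\lambda$, a surrogate $F$, an oracle tolerance $\tau\in[0,1)$
>
> **for** $t=0,1,\dots$ **do**
> 1. Solve (2) and set $W_t=\sum_{j\le t}\theta_ja_j$. Let $y_t$ be the dual solution of least norm.
> 2. If $\|y_t\|^*_{\mathcal A}\le\lambda$, return $W_t$.
> 3. Obtain $a_{t+1}\in\mathcal A$ with $\langle y_t,a_{t+1}\rangle-\lambda\ge(1-\tau)(\|y_t\|^*_{\mathcal A}-\lambda)$.

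When $F$ is differentiable, $y_t=-\nabla F(W_t)$, and for $\tau=0$ the iterations are those of SCCG. The least-norm rule only matters for nonsmooth $F$. We count one iteration per added atom. In all cases $|y_t|\le G$, because $d=-\infty$ outside that ball, and $v_t$ is nonincreasing with values in $[-\gamma,R_0]$.

**Lemma 2.1.** *We have $g(W_t)\le v_t+\gamma$ and*
$$v_t\le\min g+\frac{R_0}{\lambda}\big(\|y_t\|_{\mathcal A}^*-\lambda\big)_+.$$

*Proof.* The first inequality follows from $\|W_t\|_{\mathcal A}\le\sum_j\theta_j$. If $W^\star$ minimizes $g$, then $\|W^\star\|_{\mathcal A}\le R_0/\lambda$ and
$$v_t=d(y_t)\le R(W^\star)+\langle y_t,W^\star\rangle\le g(W^\star)+(\|y_t\|_{\mathcal A}^*-\lambda)\|W^\star\|_{\mathcal A}.\qquad\square$$

The next lemma extends to averages the observation that an earlier solution violates a constraint active at a later one. That observation underlies Clarkson's algorithm [Cla95].

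**Lemma 2.2.** *Let $\bar y$ be a convex combination of $y_S,\dots,y_{T-1}$. There exists $j$ with $S<j\le T$ and*
$$\langle y_T,a_j\rangle=\lambda<\langle\bar y,a_j\rangle.$$

*Proof.* Since $\bar y\in K_S$, it suffices to find such a $j\le T$. If there is none, then $y'=y_T+s(\bar y-y_T)$ lies in $K_T$ for small $s>0$. The function $d$ is concave and $d(y_t)=v_t\ge v_T$. Hence $y'$ is optimal at step $T$, and $v_t=v_T$ for each $y_t$ with positive weight in $\bar y$.

For these $t$, the point $y_T$ is optimal at step $t$. It differs from $y_t$, because $\langle y_t,a_{t+1}\rangle>\lambda$. So $|y_t|<|y_T|$. This gives $|y'|<|y_T|$, a contradiction. □

**Worst-case complexity** Let $\mathfrak A$ be a family of atom sets, for instance those of the $\ell_1$-norm in all dimensions. Fix $\lambda,G,R_0,\epsilon,\tau$. For a run with $F=R^\gamma$, consider the first $t$ such that
$$g(W_t)\le\min g+\gamma+\epsilon.$$
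We denote by $\mathcal T(\gamma)$ its supremum over all $\mathcal A\in\mathfrak A$, all risks and all runs.

Call $t$ *unfinished* if $v_t>\min g+\epsilon$. The unfinished indices form an initial segment, and all later iterates have the required accuracy. By Lemma 2.1, an unfinished $t$ satisfies

$$\langle y_t,a_{t+1}\rangle\ge\lambda+\nu,\qquad \nu=(1-\tau)\epsilon\lambda/R_0.\tag{4}$$

For $\gamma>0$, putting weight $\nu/L$ on $a_{t+1}$ then lowers the objective of (2) by at least $\nu^2/(2L)$. Since $R^\gamma\ge0$, we recover the known dependence on $\gamma$:

$$\mathcal T(\gamma)\le\frac{G^2R_0}{\nu^2\gamma}.\tag{5}$$

## 3 Motivating example

We first show that (5) cannot be replaced by a constant for collaborative filtering with the absolute loss, the application of [PHM14]. One fully observed row suffices, and the nuclear norm of a row is its Euclidean norm.

Let $N=2^{m+1}$, $\lambda=1/(2\sqrt N)$ and $R(W)=\frac1N\sum_i|W_i-X_i|$, so that $\kappa=2$. The first $N/2$ entries of $X$ equal $1$. The others are indexed by $\omega\in\{\pm1\}^m$ and equal $\frac1{10}\sum_s2^{-s}\omega_s$. Let $z_s$ equal $1$ on the first half and $\omega_s$ on the second. We use the exact oracle and the Huber smoothing with any parameter $0\le\gamma\le2^{-m}/10$.

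For $t<m$, put $V_t=\frac1{10}\sum_{s\le t}2^{-s}z_s$. The residual $X-V_t$ has sign vector $z_{t+1}$ and entries of size at least $2^{-m}/10$. Thus $-\nabla F(V_t)=z_{t+1}/N$. This vector has inner product $\lambda$ with $z_s/\sqrt N$ for each $s\le t$. By (3) and induction, $y_t=z_{t+1}/N$ and $a_{t+1}=z_{t+1}/\sqrt N$.

By (3) again, every solution $W_t$ of the corrective step has a nonnegative residual at $\omega=(1,\dots,1)$. Its entries on the first half equal its entry at that $\omega$, so they are below $1/10$. Therefore $g(W_t)\ge0.45$ for all $t<m$, whereas $g(X)<0.36$. The algorithm makes almost no progress for about $\log_2(1/\gamma)$ iterations.

Here the selected atoms are far from each other, yet all have a large component along one direction. The next two sections show that this is the only obstruction.

## 4 Atoms for which smoothing is unnecessary

**Caps** For a unit vector $u$ and $\eta>0$, we call $\{a\in\mathcal A:\langle u,a\rangle\ge\eta\}$ an *$\eta$-cap*. Let $P(\eta,r)$ be the supremum, over all $\eta$-caps of all $\mathcal A\in\mathfrak A$, of the number of atoms in the cap at mutual distances at least $r$. We say that $\mathfrak A$ has *small caps* if $P(\eta,r)<\infty$ for all $\eta,r>0$. Here are some examples.

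- If $\mathcal A=\{\pm b_j\}$ and $\sum_j\langle b_j,u\rangle^2\le\Lambda|u|^2$ for all $u$, then $P(\eta,r)\le\Lambda/\eta^2$. The $\ell_1$-norm has $\Lambda=1$.
- For the group Lasso with disjoint groups of size at most $m$, a cap meets at most $\eta^{-2}$ groups. So $P(\eta,r)\le\eta^{-2}(1+2/r)^m$.
- Take atoms $\pm b_x$ with $\langle b_x,b_{x'}\rangle=e^{-|x-x'|^2}$, where $x$ ranges over any finite subset of $\mathbb R^m$. For $r\le1$, the Gram matrix of $r$-separated atoms of one sign has row sums $O_m(r^{-m})$. So $P(\eta,r)=O_m(\eta^{-2}r^{-m})$.
- The nuclear norm does not have small caps. The row vectors $(e_1+e_i)/\sqrt2$, $i\ge2$, lie in one cap at mutual distance $1$.

**Theorem 4.1** (Convergence without smoothing)**.** *Let $P=P\big(\frac1{2\kappa},\frac{(1-\tau)\epsilon}{\kappa R_0}\big)$. For every surrogate of any error $\gamma\ge0$, Algorithm 1 reaches accuracy $\gamma+\epsilon$ within*
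$$(2P)^{8\kappa^2}$$
*iterations. If $\nabla F$ is $L$-Lipschitz, it also does so within $P\,\big(1+8L(R_0+\gamma)/\lambda^2\big)$ iterations.*

*Proof.* If $t$ is unfinished and $j\le t$, then $\langle y_t,a_{t+1}-a_j\rangle\ge\nu$ by (4). The atoms selected at unfinished indices are therefore $\nu/G$-separated. Consequently:

$(*)$ if $|y|\le G$, at most $P$ of these atoms satisfy $\langle y,a\rangle\ge\lambda/2$.

We use an energy increment, as in the regularity lemma [Sze78]. Split an interval of unfinished indices into $2P$ subintervals of equal length. Let $\bar y$ be the mean of $y_t$ over the interval, and let $\bar y_1,\dots,\bar y_{2P}$ be the means over the subintervals.

Lemma 2.2 gives each subinterval its own atom $a$ with $\langle\bar y_i,a\rangle>\lambda$. If $|\bar y_i-\bar y|\le\lambda/2$, this atom satisfies $\langle\bar y,a\rangle>\lambda/2$. By $(*)$, this happens for at most $P$ subintervals. Hence
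$$\frac1{2P}\sum_i|\bar y_i|^2=|\bar y|^2+\frac1{2P}\sum_i|\bar y_i-\bar y|^2\ge|\bar y|^2+\frac{\lambda^2}8.$$

Suppose that the first $(2P)^k$ indices are unfinished, with $k=\lfloor8\kappa^2\rfloor$. Their mean has norm greater than $\lambda$, by Lemma 2.2. Passing $k$ times to the subinterval whose mean has the largest norm, we obtain a single $y_t$ with $|y_t|^2>\lambda^2(1+k/8)>G^2$. This is impossible, which proves the first bound.

Now let $\nabla F$ be $L$-Lipschitz. For $t<s$,
$$F(W_t)\ge F(W_s)-\langle y_s,W_t-W_s\rangle+\frac{|y_t-y_s|^2}{2L}.$$
Together with (3), this gives $v_t-v_s\ge|y_t-y_s|^2/(2L)$. Cover $[-\gamma,R_0]$ by intervals of length $\lambda^2/(8L)$. The $y_t$ whose values $v_t$ fall in one interval are within $\lambda/2$ of each other. By (4) and $(*)$, at most $P$ of these indices are unfinished. □

In words, with small caps the corrective step alone forces progress. For bounded groups and for Gaussian kernels, the unsmoothed algorithm converges at a polynomial rate, whatever the number of groups or centers. For the $\ell_1$-norm with $F=R^\epsilon$ and $\epsilon\le R_0$, the second bound is $O(\kappa^4R_0/\epsilon)$, to be compared with the $O(\kappa^2R_0^2/\epsilon^2)$ given by the analysis of [PHM14].

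**The $\ell_1$-norm** For this penalty we can compute the worst case exactly.

**Theorem 4.2** (Exact worst case)**.** *Let $\mathcal A=\{\pm e_i\}$, in any dimension, and let $n=\lceil\kappa^2\rceil-1$. For every surrogate, Algorithm 1 stops after at most $2^n-1$ iterations. If $F=R$, it returns an exact solution of (1).*

*For every $\kappa>1$, there is a risk on which it takes exactly $2^n-1$ iterations, with the exact oracle and $F=R^\gamma$, for all sufficiently small $\gamma\ge0$.*

*Proof.* We prove the upper bound here; the example is in Appendix A. For each index $t$ at which the algorithm does not stop, let
$$A_t=\{a\in\mathcal A:\langle y_t,a\rangle>\lambda\},\qquad B_t=\{a\in\mathcal A:\langle y_t,a\rangle=\lambda\}.$$
These sets are disjoint and $A_t\ne\emptyset$. Thus $(|A_t|+|B_t|)\lambda^2<|y_t|^2\le G^2$, so $|A_t|+|B_t|\le n$.

For $t<t'$, Lemma 2.2 applied to $\bar y=y_t$ shows that $A_t\cap B_{t'}\ne\emptyset$. By the skew set-pair inequality (Theorem B.2), at most $\binom nk$ indices have $|A_t|=k$. Summing over $1\le k\le n$ gives $2^n-1$. Exactness for $F=R$ follows from Lemma 2.1. □

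The theorem applies, for instance, to linear prediction with the absolute or hinge loss. There one can take $G^2$ to be the largest eigenvalue of the second-moment matrix of the features.

Some rule for choosing $y_t$ is necessary at $\gamma=0$. Take $\lambda=1$ and $R(W)=\max\{0,\max_{1\le s\le m}(1-\langle 2e_0+3e_s,W\rangle)\}$. If any dual solution were allowed, we could choose $y_t=2e_0+3e_{t+1}$. The iterates would then stay at $0$ for all $t<m$, with error at least $1/2$.

## 5 Atoms for which smoothing is necessary

The condition of small caps cannot be weakened. The proofs of the lower bounds in this section are in Appendix A.

**Theorem 5.1** (Dichotomy)**.** *Let $\mathfrak A$ be any family of atom sets, and let $\tau\in[0,1)$.*

*(i) If $\mathfrak A$ has small caps, then $\sup_{\gamma\ge0}\mathcal T(\gamma)<\infty$ for all $\lambda,G,R_0,\epsilon$.*

*(ii) Otherwise, there are $\lambda,G,R_0,\epsilon$ for which $\mathcal T(\gamma)\to\infty$ as $\gamma\to0$, and $\mathcal T(0)=\infty$.*

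*(iii) In the second case, if $\tau>0$, these parameters can be chosen so that $\mathcal T(\gamma)=\Theta(1/\gamma)$ as $\gamma\to0$. This lower bound holds for every surrogate of error $\gamma$.*

Part (i) is Theorem 4.1, and the upper bound in (iii) is (5). In words, with a positive tolerance there is no intermediate regime. If $\mathcal T(\gamma)=o(1/\gamma)$ for all values of the parameters, then $\mathcal T$ is bounded. If not, no choice of ball-conjugate improves on $1/\gamma$.

For the nuclear norm, no tolerance is needed.

**Theorem 5.2** (Nuclear norm)**.** *Let $\lambda=1$ and $0<\gamma\le1/120$. There is a risk with $G=9$ and $R_0=3$ such that Algorithm 1, with the nuclear norm, the exact oracle and $F=R^\gamma$, satisfies*
$$g(W_t)-\min g>0.9\qquad\text{for all }t<\lfloor1/(120\gamma)\rfloor.$$
*The risk is a maximum of affine functions, and the same conclusion holds if this maximum is smoothed by the ball-conjugate of $\frac12|\cdot|^2$ on the simplex.*

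## 6 Conclusion

Composite conditional gradient has a dimension-free guarantee without smoothing exactly when the atoms have small caps. That guarantee is exponential in $(G/\lambda)^2$, unavoidably so, and smoothing therefore remains useful for weak penalties.

Two quantitative questions remain. For a general family with an exact oracle, we proved divergence but not the order $1/\gamma$. For matrix completion with the absolute loss, the growth lies between $\log(1/\gamma)$ and $1/\gamma$.

## References

[ASS14] A. Argyriou, M. Signoretto, and J. Suykens. Hybrid conditional gradient-smoothing algorithms with applications to sparse and low rank regularization. arXiv:1404.3591, 2014.

[Bac13] F. Bach. Learning with submodular functions: a convex optimization perspective. *Found. Trends Mach. Learn.*, 6, 2013.

[BCC+22] G. Braun, A. Carderera, C. Combettes, H. Hassani, A. Karbasi, A. Mokhtari, and S. Pokutta. Conditional gradient methods. arXiv:2211.14103, 2022.

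[BCFW24] K. Bredies, M. Carioni, S. Fanzon, and D. Walter. Asymptotic linear convergence of fully-corrective generalized conditional gradient methods. *Math. Program.*, 2024.

[Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 1995.

[Fen94] P. Fenwick. A new data structure for cumulative frequency tables. *Softw. Pract. Exper.*, 24, 1994.

[Fra82] P. Frankl. An extremal problem for two families of sets. *European J. Combin.*, 3, 1982.

[HJN13] Z. Harchaoui, A. Juditsky, and A. Nemirovski. Conditional gradient algorithms for norm-regularized smooth convex optimization. arXiv:1302.2325, 2013.

[Kel60] J. Kelley. The cutting-plane method for solving convex programs. *J. SIAM*, 8, 1960.

[Lan13] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

[LJJ15] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *NIPS*, 2015.

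[Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103, 2005.

[PHM14] F. Pierucci, Z. Harchaoui, and J. Malick. A smoothing approach for composite conditional gradient with nonsmooth loss. Inria Research Report 8662, 2014.

[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[Sze78] E. Szemerédi. Regular partitions of graphs. In *Problèmes combinatoires et théorie des graphes*, 1978.

[TJNO20] K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. In *NeurIPS*, 2020.

[WGR07] M. Warmuth, K. Glocer, and G. Rätsch. Boosting algorithms for maximizing the soft margin. In *NIPS*, 2007.

[YFLC18] A. Yurtsever, O. Fercoq, F. Locatello, and V. Cevher. A conditional gradient framework for composite convex minimization with applications to semidefinite programming. In *ICML*, 2018.

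# Appendix

## A Proofs of the lower bounds

Throughout this section $\lambda=1$, and the risk is a multiclass hinge loss
$$R(W)=\max_i\ \big(\beta_i-\langle u_i,W\rangle\big),\qquad|u_i|\le G.$$
The pieces always include the *zero piece* $(\beta_i,u_i)=(0,0)$. We start with a lemma that prescribes the dual iterates.

We say that $a_1,\dots,a_t$ *force the piece $s$ with margin $\Delta>0$* if there are weights $w_j\ge0$ such that:

- $\langle u_s,a_j\rangle\le1$ for all $j\le t$, with equality when $w_j>0$;
- for every other piece $i$,
$$E_i:=\beta_i-\sum_{j\le t}w_j(\langle u_i,a_j\rangle-1)\le\beta_s-\Delta.$$

The second condition says that piece $s$ exceeds all the others by at least $\Delta$ at $V=\sum_jw_ja_j$.

**Lemma A.1.** *In this situation, $v_t\le\beta_s$ and $|y_t-u_s|\le2G\gamma/\Delta$ for every surrogate of error $\gamma$. If $\gamma\le\Delta/4$, then $y_t=u_s$ both for $F=R^\gamma$ and for the ball-conjugate of $\frac12|\cdot|^2$ on the simplex.*

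*Proof.* First, $v_t\le\sum_jw_j+R(V)=\beta_s$. By linear programming duality, the function $d_R(y)=\inf_W R(W)+\langle y,W\rangle$ is the maximum of $\sum_ip_i\beta_i$ over probability vectors $p$ with $\sum_ip_iu_i=y$. Choose a maximizing $p$ for $y_t$. Since $d_R-\gamma\le d\le d_R$ and $u_s,y_t\in K_t$,
$$\beta_s-\gamma\le d(y_t)\le\sum_ip_i\beta_i\le\sum_ip_iE_i\le\beta_s-\Delta(1-p_s),$$
where $E_s=\beta_s$. So $1-p_s\le\gamma/\Delta$, which gives the bound on $|y_t-u_s|$.

Now let $\gamma\le\Delta/4$. Moving from $V$ to $V+(2\gamma/G^2)u_s$ changes differences between pieces by at most $4\gamma$. Piece $s$ is thus active at the new point, and $\nabla R^\gamma(V)=-u_s$. For the ball-conjugate, the maximizer over the simplex is the vertex $s$ as soon as the margin is at least $\gamma$, so the gradient is again $-u_s$. In both cases $(w,u_s)$ satisfies (3), and $u_s$ is the only dual solution. □

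*Proof.* (of Theorem 4.2, lower bound) Choose $\delta\in(0,1]$ with $n(1+2\delta)^2\le\kappa^2$. Take the complete binary tree with leaves $0,\dots,2^n-1$ from left to right. The coordinates are its internal nodes. Node $j$ is the lowest common ancestor of the leaves $j-1$ and $j$, and $\ell(j)\in\{1,\dots,n\}$ is its height.

For a leaf $t$, let $u_t$ be supported on the ancestors of $t$, with
$$u_t(j)=1\ \text{ if }j\le t,\qquad u_t(j)=1+\delta+\delta/\ell(j)\ \text{ if }j>t.$$
Then $|u_t|\le\kappa$. For $t<2^n-1$, the unique largest coordinate of $u_t$ is $t+1$.

Let $J_t$ be the set of ancestors $j\le t$ of leaf $t$. Put $M=1+8/\delta$ and $\beta_t=\beta-\frac\delta2\sum_{j\in J_t}M^{\ell(j)}$. We claim that $e_1,\dots,e_t$ force the piece $t$, with weights $w_j=M^{\ell(j)}$ on $J_t$ and zero elsewhere.

Let $i\ne t$ be a leaf whose lowest common ancestor with $t$ has height $\ell$. In $E_i-\beta_t$, the nodes above that ancestor cancel. The ancestor itself contributes at most $-\delta M^\ell/2$, whether $i<t$ or $i>t$. The lower nodes contribute at most $2M^\ell/(M-1)=\delta M^\ell/4$. The zero piece is dominated when $\beta$ is large.

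This proves the claim. By Lemma A.1 and induction, for small $\gamma$ the algorithm selects $e_1,\dots,e_{2^n-1}$ in turn. □

*Proof.* (of Theorem 5.2) Let $T=\lfloor1/(120\gamma)\rfloor$, $h=1/(10T)$, and $c_s=e^{h(s+1)}/3<1/2$ for $1\le s\le T$. Consider the symmetric tridiagonal matrix with diagonal $1-c_s^2$ and off-diagonal entries $c_sc_{s+1}(e^{-h}-1)$. It is diagonally dominant, so it is the Gram matrix of some row vectors $z_s$. Take a unit row vector $b$ orthogonal to them, and set
$$a_s=c_sb+z_s,\qquad u_s=9e^{-2hs}a_s,\qquad\beta_s=3-hs.$$
The $a_s$ are unit vectors, and the exact oracle maps $u_s$ to $a_s$.

Put $k_{sj}=\min(|s-j|,2)$ for $s\ne j$, and $k_{ss}=3$. For $s\ne j$ we have $\langle u_s,a_j\rangle=e^{h(j-s+k_{sj})}$. Hence, for all $s,j$,
$$\beta_s-(\langle u_s,a_j\rangle-1)\le3-h(j+k_{sj}).\tag{6}$$
Moreover, $\langle u_{t+1},a_j\rangle$ equals $1$ for $j\in\{t-1,t\}$ and is smaller for $j<t-1$.

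For $2\le t<T$, take the weights $w_t=2/3$ and $w_{t-1}=1/3$. Every $s\ne t+1$ satisfies $(2k_{s,t}+k_{s,t-1})/3\ge5/3$, so (6) gives $E_s\le\beta_{t+1}-h/3$. The same bound holds for $t=1$ with $w_1=1$, for $t=0$, and for the zero piece. Since $\gamma\le h/12$, Lemma A.1 and induction give $y_t=u_{t+1}$ for all $t<T$.

By (3), $W_t$ uses only $a_{t-1}$ and $a_t$, whose inner product is positive. If its total weight is $\mu$, then
$$g(W_t)\ge\mu/\sqrt2+(2.9-\mu)_+\ge2.9/\sqrt2>2.05.$$
On the other hand, $\langle u_s,b\rangle=3e^{-h(s-1)}\ge2.7$. So $\min g\le g(\frac{10}9b)=\frac{10}9$. □

From now on, $\mathfrak A$ does not have small caps. We fix $\eta,r\in(0,1]$ with $P(\eta,r)=\infty$.

**Lemma A.2.** *For all $n\ge1$ and $\xi>0$, there are $\mathcal A\in\mathfrak A$, atoms $b_0,\dots,b_n\in\mathcal A$ and $c\in[\eta^2/2,\,1-r^2/2]$ such that $|\langle b_i,b_j\rangle-c|\le\xi$ for $i\ne j$.*

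*Proof.* Let $m\ge\max(n+1,2/\eta^2)$. By Theorem B.3, some $\eta$-cap contains $m$ atoms that are $r$-separated and whose pairwise inner products lie in an interval of length $\xi$. Let $c$ be the largest of these inner products. Separation gives $c\le1-r^2/2$. The mean of the atoms has norm at least $\eta$, so $\eta^2\le\frac1m+(1-\frac1m)c$. Hence $c\ge\eta^2/2$. □

*Proof.* (of Theorem 5.1 (iii)) Set
$$\zeta=\frac{\tau r^2}4,\qquad\delta=\frac{\zeta r}8,\qquad G=\frac2{\eta^2}+\frac4r,\qquad\beta=\frac{6(1+\delta)}\delta.$$
For small $\gamma$, let $T$ be the largest power of two not exceeding $\zeta\delta/(16G\gamma)$. Put $\Delta=\delta/(4T)$.

*Dyadic blocks.* We use the decomposition of [Fen94]. For $1\le j\le T$, let $\ell_j$ be the largest power of two dividing $j$, and let $I_j=(j-\ell_j,j]$. Put $m_{js}=\sqrt{\ell_j/T}$ if $s\in I_j$, and $m_{js}=0$ otherwise. The blocks containing a given $s$ have distinct lengths, so $\sum_jm_{js}^2\le2$.

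The binary expansion of $t<T$ partitions $\{1,\dots,t\}$ into blocks $I_j$, $j\in J_t$, of decreasing lengths. Give these $j$ the weights $w_j=\sqrt{\ell_j/T}$, and the others weight zero. If $j\in J_t$ and $s\in I_j$, then $t+1-s\le2\ell_j$. Therefore
$$\sum_jw_j<3.5,\qquad\sum_jw_jm_{js}\ge\frac{t+1-s}{2T}\quad(1\le s\le t).\tag{7}$$

*The risk.* Take $a_0,\dots,a_T$ from Lemma A.2, with $\xi$ sufficiently small. Their Gram matrix is at least $\frac{r^2}4I$. Thus any list $\rho\in\mathbb R^{T+1}$ of inner products with them is realized by a vector of norm at most $2|\rho|/r$. For $1\le s\le T$, we prescribe
$$\langle u_s,a_s\rangle=1/c,\qquad\langle u_s,a_0\rangle=1+\delta,\qquad\langle u_s,a_j\rangle=1+\delta m_{js}\quad(j\ne0,s).$$
This list is within $\sqrt3\,\delta+\sqrt T\xi/c\le2\delta$ of the list of $a_s/c$. We can therefore take $|u_s-a_s/c|\le\zeta/2$. Also choose $u_0$ orthogonal to $a_1,\dots,a_T$, with $\langle u_0,a_0\rangle=1+\delta$ and $|u_0|\le4/r$. Set $\beta_0=\beta-5$ and $\beta_s=\beta-s\Delta$ for $s\ge1$.

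*The run.* Use the weights above. For $s>t$ we have $\langle u_s,a_j\rangle=1$ for $1\le j\le t$, so $E_s=\beta_s$. For $1\le s\le t$, the inequality $1/c\ge1+\delta$ and (7) give
$$E_s\le\beta_s-2\Delta(t+1-s)\le\beta_{t+1}-\Delta.$$
The two remaining pieces have $E_i\le\beta-1.5$. So $a_1,\dots,a_t$ force the piece $t+1$ with margin $\Delta$.

By Lemma A.1, $|y_t-a_{t+1}/c|\le\zeta$. Since $\tau(1/c-1)\ge2\zeta$,
$$\langle y_t,a_{t+1}\rangle-1\ge\tfrac1c-1-\zeta\ge(1-\tau)\big(\tfrac1c-1+\zeta\big)\ge(1-\tau)(\|y_t\|^*_{\mathcal A}-1).$$
Thus the algorithm does not stop, and $a_{t+1}$ is a valid answer of the oracle.

In this run, $g(W_t)\ge\beta_0=\beta-5$ for all $t<T$. But $g\big(\frac{\beta}{1+\delta}a_0\big)\le\beta-6$. The result follows with $R_0=\beta$ and $\epsilon=1/2$. □

*Proof.* (of Theorem 5.1 (ii)) It suffices to treat the exact oracle. We can no longer prescribe its answers, so we build the pieces one at a time.

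*Passing to a limit.* Apply Lemma A.2 with $\xi=n^{-2}$. All $o(1)$ terms refer to $n\to\infty$ along a subsequence. Let $\bar b$ be the mean of $b_1,\dots,b_n$, and put $z_i=b_i-\bar b$. The Gram matrix of $z_1,\dots,z_n$ has norm at most $2$, so
$$\sum_{i=1}^n\langle z_i,x\rangle^2\le2|x|^2\qquad\text{for all }x.\tag{8}$$
We may assume that the constant of Lemma A.2 tends to some $c\in(0,1)$, and that $\|\bar b\|^*_{\mathcal A}\to H$. Then $H\ge c$. Fix $0<\delta<\min(c,1-c)/12$, with also $\delta<(H-c)/8$ if $H>c$. Put $q=\bar b+\delta b_0$.

The functions $\psi_i(\sigma)=\|\sigma q+z_i\|^*_{\mathcal A}$ on $[1,1+\delta]$ are convex, $2$-Lipschitz and uniformly bounded. By the Arzelà–Ascoli theorem and the pigeonhole principle, there are a convex function $\psi$ and index sets $I_n$, with $|I_n|\to\infty$, such that $\max_{i\in I_n}\|\psi_i-\psi\|_\infty\to0$. Fix an interior point $\sigma$ at which $\psi$ is differentiable. Set
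$$\alpha=\sigma\psi'(\sigma),\qquad x_i=\sigma q+z_i,$$
and note that $|x_i-b_i|\le3\delta$.

*Answers of the oracle.* Let $i\in I_n$, and let $a$ maximize $\langle x,\cdot\rangle$ over $\mathcal A$, where $x=x_i+o(1)$. Then
$$\langle\sigma q,a\rangle=\alpha+o(1),\qquad|a-b_i|\le6\delta+o(1).\tag{9}$$
For the first claim, observe that $\psi_i(\sigma')\ge\psi_i(\sigma)+(\sigma'-\sigma)\langle q,a\rangle-o(1)$ for all $\sigma'$. So every limit point of $\langle q,a\rangle$ is a subgradient of $\psi$ at $\sigma$. The second claim follows from
$$0\le\langle x,a-b_i\rangle\le-\tfrac12|a-b_i|^2+|x-b_i|\,|a-b_i|.$$

From (9) we deduce
$$0<\psi'(\sigma)\le\min(H,c+6\delta)+\delta(c+6\delta).$$
We also have $\|q\|^*_{\mathcal A}\ge\max(H-\delta,c+\delta)-o(1)$. By the choice of $\delta$, this maximum is strictly larger than the bound on $\psi'(\sigma)$, both when $H>c$ and when $H=c$. So there is a fixed $\vartheta\in(0,1)$ such that, for large $n$, some atom $a_\star$ satisfies $\langle\sigma q,a_\star\rangle\ge(1+3\vartheta)\alpha$.

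*The pieces.* Fix $T$, and let $t\le T$. Suppose that $a_1,\dots,a_{t-1}$ satisfy the first part of (9), and that their Gram matrix stays bounded away from singular matrices as $n\to\infty$. By (8), some $i\in I_n$ has $\langle z_i,a_\star\rangle=o(1)$ and $\langle z_i,a_j\rangle=o(1)$ for all $j<t$. Hence there is $u_t=x_i/\alpha+o(1)$ with
$$\langle u_t,a_j\rangle=1\qquad(j<t).$$
Let $a_t$ be the answer of the oracle to $u_t$. By (9), $\langle z_i,a_t\rangle\ge(1-c)/2-o(1)$. So $a_t$ stays away from the span of the earlier atoms, and the induction continues.

Put $u_0=\sigma q/(\alpha(1+\vartheta))$ and $G=2/\alpha$. For $n$ large enough, all the $u_t$ have norm at most $G$, and for $1\le t\le T$,
$$\langle u_t,a_t\rangle\ge\langle u_t,a_\star\rangle\ge1+2\vartheta,\qquad\langle u_0,a_t\rangle\le1-\vartheta/2,\qquad\langle u_0,a_\star\rangle\ge1+\vartheta.$$

*The run.* Let $M=1+(G+1)/\vartheta$ and $w_j=M^{-j}$. For some $\beta\ge1$, set $\beta_0=\beta-1$ and $\beta_s=\beta+\vartheta w_s$ for $1\le s\le T$. At step $t<T$ we have $E_s=\beta_s$ for $s>t$. For $1\le s\le t$,
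$$E_s\le\beta+\vartheta w_s-2\vartheta w_s+\frac{(G+1)w_s}{M-1}=\beta.$$
The two remaining pieces also have $E_i\le\beta$. So piece $t+1$ is forced with a positive margin. For all sufficiently small $\gamma\ge0$, Lemma A.1 gives $y_t=u_{t+1}$ for $t<T$.

Let $\mu$ be the total weight of $W_t$. Using piece $0$,
$$\beta+1\ge v_t\ge\beta-1+\vartheta\mu/2-\gamma,$$
so $\mu\le6/\vartheta$ when $\gamma\le1$. Therefore $g(W_t)\ge R(W_t)\ge\beta-1-6/\vartheta$. A multiple of $a_\star$ gives $\min g\le(\beta+1)/(1+\vartheta)$. The difference is at least $1$ for some $\beta$ that depends only on $\vartheta$.

The parameters $G$, $R_0=\beta+1$ and $\epsilon=1/2$ do not depend on $T$, which was arbitrary. □

## B Cited theorems

**Theorem B.1** (Fenchel duality; [Roc70], Section 31)**.** *Let $F$ be finite, convex and bounded below, and let $\lambda>0$. Both problems in (2) have solutions, and their values agree. A pair $(\theta,y)$ with $\theta\ge0$ solves them if and only if it satisfies (3).*

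**Theorem B.2** (Skew form of Bollobás's inequality; [Fra82])**.** *Let $(A_i,B_i)_{1\le i\le m}$ be pairs of finite sets with $|A_i|\le a$ and $|B_i|\le b$. If $A_i\cap B_i=\emptyset$ for all $i$, and $A_i\cap B_j\ne\emptyset$ for all $i<j$, then $m\le\binom{a+b}a$.*

**Theorem B.3** (Ramsey)**.** *For all $k$ and $m$, every $k$-coloring of the pairs of a sufficiently large finite set admits $m$ elements whose pairs all have the same color.*
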